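\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Fp}{\mathbb F_p}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\bS}{\mathbf S}
\newcommand{\1}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\lab}{\operatorname{lab}}

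\begin{document}

\title{\bf The computational complexity of concave mean field optimal switching with a two-time-scale Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many evaluations of the coefficients are needed, in the worst case, to compute with accuracy $\delta$ the value of a mean field optimal switching problem with a common Markov chain. The data are Lipschitz, the rewards are concave on the Wasserstein space, the switching costs are constant, and neither the dynamics nor the generator depends on the law. For a fixed chain, this number is polynomial in $1/\delta$ if the chain cannot reach a cycle, and is $\exp\big(\Theta(\log^2(1/\delta)/\log\log(1/\delta))\big)$ otherwise. An explicit finite dimensional concave program attains these orders. The lower bounds apply to all randomized algorithms with local access to the coefficients, already with one space dimension, two modes and nondegenerate noise.

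We then let the chain consist of a slow component and an independent irreducible component of speed $1/\e$. The fast component acts on the drift and the running reward, which are assumed to have second order regularity in space. For $\kappa<1/2$, averaging reaches the accuracy $\e^\kappa$ at the cost of the slow chain alone. For $\kappa>1/2$, every algorithm needs at least $\exp(\e^{-c})$ evaluations, with $c=c(\kappa)>0$. Thus the exponent $1/2$ of the two-time-scale approximation is a computational threshold.
\end{abstract}

\noindent{\bf MSC2020.} 49N80, 60J27, 65Y20, 68Q17, 93E20.

\medskip
\noindent{\bf Keywords.} Mean field optimal switching, Markov chain, two-time-scale, common noise, oracle complexity.

\section{Introduction}

The two-time-scale method is a standard way to simplify control problems with regime switching. The rapidly moving regimes are replaced by their stationary distribution, and a smaller problem is solved, see Yin \& Zhang \cite{YZ} and Tao, Wu \& Zhang \cite{TWZ}. Chen, Li \& Wu \cite{CLW} brought this method to mean field optimal switching, where dynamic programming leads to an obstacle problem on the Wasserstein space. Their motivation is that the Markov chain makes this problem harder to compute, and they end by asking for an explicit algorithm based on finite dimensional approximation. This raises three questions. How much does the chain cost? How much does averaging save? Can some other method be substantially more accurate than averaging at a reasonable price? We answer them, in terms of the number of evaluations of the coefficients, when the interaction is through concave rewards.

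Much is known about approximation errors. Finite population limits of mean field stopping problems were obtained by Talbi, Touzi \& Zhang \cite{TTZ} and by Cardaliaguet, Jackson \& Souganidis \cite{CJS}. Bayraktar, Cecchin \& Chakraborty \cite{BCC} gave a rate for mean field control with a common Markov chain, and Munoz \cite{Mu} found the optimal rate for drift control with Lipschitz costs. These results lead to equations whose dimension grows with the number of particles. On the two-time-scale side, Zitridis \cite{Zi} studied singular perturbations on the Wasserstein space. Dumitrescu, Gutierrez Pineda \& Tankov \cite{DGT} averaged out a fast common noise in mean field games, with error estimates, in order to avoid the problem with common noise. Meynard \cite{Me} proposed an iterative method for monotone problems whose convergence rate is unaffected by common noise, although each iteration becomes more expensive.

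Less is known about limits that apply to every method. Huang, He \& Krause \cite{HHK} proved an exponential query lower bound for finite state mean field control with unknown law-dependent transitions, a nonconvex problem. Concave problems with common noise are close to multistage convex stochastic programs. For the latter, the costs of scenario sampling and of stochastic approximation grow exponentially with the number of stages, see Shapiro \& Nemirovski \cite{SN} and Lan \& Zhou \cite{LZ}. Zhang \& Sun \cite{ZS} proved lower bounds for dual dynamic programming algorithms, and \c{S}en, Hu \& Kuhn \cite{SHK} recently investigated whether the exponential growth can be avoided. We are not aware of earlier matching bounds for mean field switching, or of a lower bound that relates computational cost to the accuracy of averaging.

Our results are as follows. They concern the worst case over Lipschitz data with concave rewards, constant switching costs, and law-independent dynamics and generator.

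(i) We approximate the problem by one explicit finite dimensional concave program, which also yields a nearly optimal switching strategy.

(ii) For every fixed generator, we determine the order of the logarithm of the complexity. It is $\log(1/\delta)$ if no cycle is reachable and $\log^2(1/\delta)/\log\log(1/\delta)$ otherwise. A market that moves back and forth between two regimes therefore already excludes polynomial algorithms.

(iii) We consider independent slow and fast components under Assumption \ref{as2}. Accuracy $\e^\kappa$ has at most quasi-polynomial cost for $\kappa\le1/2$, and cost exponential in a power of $1/\e$ for every $\kappa>1/2$. For large $\kappa$ the cost is $\exp(\Theta(\e^{-1}\log(1/\e)))$.

(iv) In the same setting, we construct corrected limit systems that interpolate between the averaged and the original problem. They show that the power of $1/\e$ in (iii) is comparable to $\min\{2\kappa-1,1\}$.

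The lower bounds borrow two ideas from theoretical computer science. One is the secret sharing scheme of Shamir \cite{Sh}, composed along a tree as in Benaloh \& Leichter \cite{BL}. The other is the random evaluation test in the sum-check protocol of Lund, Fortnow, Karloff \& Nisan \cite{LFKN}. We show that a switching population can carry out such a test. Its switches are the messages, the fluctuations of the chain are the random challenges, and its terminal distribution is the record. The test is performed by a concave reward which reveals at most one share of the secret at each evaluation.

Section \ref{s2} formulates the problem and states the two main theorems. Section \ref{s3} gives the algorithm and Section \ref{s4} the lower bounds. Section \ref{s5} treats the two-time-scale chain and a trading example. Section \ref{s6} contains concluding remarks, and two estimates for the state equation are proved in the Appendix.

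\textbf{Notations.} We write $\cP_1(\bS)$ for the probability measures with finite first moment on a metric space $\bS$, and $\cW_1$ for the $1$-Wasserstein distance. Concavity refers to the linear structure of measures. Matrices carry the operator norm, and $\|\cdot\|_1$ is the $\ell^1$ norm. The number of jumps of a process $Z$ in $[0,1]$ is $N(Z)$. Positive constants $c,C$ may change from line to line and never depend on $\delta$ or $\e$. Both $A\asymp B$ and $A=\Theta(B)$ mean $cB\le A\le CB$.

\section{The switching problem on Wasserstein space}\label{s2}

\subsection{Formulation}

The horizon is $1$. Fix $d\ge1$ and a finite set of modes $\cN\supset\{0,1\}$. The space $\bS:=\R^d\times\cN$ carries the distance $|x-x'|+\1_{i\ne i'}$. Fix switching costs such that
\[
g_{ii}=0,\qquad g_{ij}>0\ \ (i\ne j),\qquad g_{ik}\le g_{ij}+g_{jk},
\]
and a constant $L\ge1+\max g_{ij}$.

We work on a product space $(\Omega^0\times\Omega^1,\PP=\PP^0\otimes\PP^1)$. The first factor carries a Markov chain $\alpha$ on a finite set $\cM$, with constant generator $Q$ and a given initial state. The second carries three independent objects: an initial state $(X_0,I_{0-})$ with law $m^0$, a $d$-dimensional Brownian motion $W$, and a uniform variable used for private randomization. A \emph{control} is a c\`adl\`ag $\cN$-valued process $I$, adapted to the filtration generated by these objects and $\alpha$. Switches at times $0$ and $1$ are allowed. The state and the mean field term are
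\begin{equation}\label{state}
dX_t=b(t,\alpha_t,X_t,I_t)\,dt+\sigma(t,\alpha_t,X_t,I_t)\,dW_t,\qquad m_t:=\PP^1\circ(X_t,I_t)^{-1}.
\end{equation}
The value is $V:=\sup_IJ(I)$, where
\begin{equation}\label{gain}
J(I):=\E\Big[\int_0^1F(t,\alpha_t,m_t)\,dt+H(\alpha_1,m_1)-\sum_{0\le t\le1}g_{I_{t-}I_t}\Big].
\end{equation}
In \cite{CLW} the laws of the state and of the chain are separate variables. Here all agents observe the same chain and $m_t$ is the law conditional on it, as in \cite{BCC}. This is the situation of many traders in one market. We work directly with \eqref{gain} and do not use the obstacle equation.

\begin{assum}\label{as1}
{\rm(i)} $b,\sigma$ are bounded by $L$, and are $L$-Lipschitz in $t$ and in $x$.

\noindent{\rm(ii)} $F,H$ are concave in $m\in\cP_1(\bS)$ and $L$-Lipschitz in $m$ under $\cW_1$, and $F$ is $L$-Lipschitz in $t$.

\noindent{\rm(iii)} $\int|x|^2\,dm^0\le L$, and $|F(0,q,m^0)|,|H(q,m^0)|\le L$ for all $q\in\cM$.
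\end{assum}

This assumption is in force throughout. Two elementary facts will be used repeatedly.

\begin{rem}\label{facts}
(i) We have $\E^1\sup_t|X_t|^2\le C$ for every control and every path of $\alpha$, so the rewards in \eqref{gain} are bounded. Comparing with the control that never switches, we may restrict the supremum to controls with $\E N(I)\le C_0$, where $C_0$ depends only on $d,\cN,g,L$.

(ii) Suppose that $\Omega^0$ also carries a random element independent of $\alpha$, and that controls may use it from time $0$. Then $V$ is unchanged. Indeed, freezing that element gives an ordinary control, and Fubini's theorem applies.
\end{rem}

\subsection{Complexity of the value function}

We use the oracle model of Nemirovski \& Yudin \cite{NY}.

\begin{defn}\label{model}
An algorithm knows $d,\cN,g,L,Q,\alpha_0$ and $m^0$. A \emph{query} consists of one of the functions $b,\sigma,F,H$ and a point of its domain. The answer contains the value at that point. It may also contain any prescribed information that is determined by the germ of the function there, such as its derivatives. Queries may be adaptive and random. We denote by $\cC(Q,\delta)$ the least number of queries with which some algorithm returns $V$ within $\delta$, with probability at least $2/3$, for all data satisfying Assumption \ref{as1}.
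\end{defn}

Our upper bounds use deterministic algorithms and values only. Our lower bounds hold when the whole germ is revealed. The transition graph of $Q$ has an edge $q\to q'$ whenever $q\ne q'$ and $Q_{qq'}>0$.

\begin{thm}\label{main1}
Fix $Q$ and $\alpha_0$. As $\delta\to0$,
\[
\log\cC(Q,\delta)\asymp
\begin{cases}
\log(1/\delta),&\text{if no cycle of the transition graph is reachable from }\alpha_0,\\[1mm]
\dfrac{\log^2(1/\delta)}{\log\log(1/\delta)},&\text{otherwise.}
\end{cases}
\]
\end{thm}

For two time scales we use the product structure of the trading example in \cite[Section 4.2]{CLW}. Put
\[
\mathsf d(m,m'):=\sup\Big\{\int f\,d(m-m'):\ |\partial_xf|\le1,\ |\partial^2_{xx}f|\le1,\ |f(x,i)-f(x,j)|\le1\Big\}.
\]

\begin{assum}\label{as2}
{\rm(i)} $\cM=\cM_1\times\cM_2$ and $\alpha=(\beta,\gamma)$. The chains $\beta,\gamma$ are independent, with generators $\hat Q$ and $\e^{-1}\tilde Q$. The matrix $\tilde Q$ is irreducible, with stationary distribution $\nu$, and $|\cM_2|\ge2$.

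\noindent{\rm(ii)} $\sigma$ and $H$ do not depend on the fast component, $\partial_xb$ is $L$-Lipschitz in $x$, and $F$ is $L$-Lipschitz in $m$ under $\mathsf d$.
\end{assum}

Let $\cC_\e(\delta)$ be the complexity for this chain, with the data restricted by Assumption \ref{as2}(ii).

\begin{thm}\label{main2}
Let Assumptions \ref{as1} and \ref{as2} hold, and fix $\kappa>0$. The following hold for all small $\e$, with constants that may depend on $\kappa$.

\noindent{\rm(i)} If $\kappa<1/2$, then $\log\cC_\e(\e^\kappa)\asymp\log\cC(\hat Q,\e^\kappa)$. This order is attained by solving the averaged problem.

\noindent{\rm(ii)} If $\kappa>1/2$ and $\theta:=\min\{2\kappa-1,1\}$, then
\[
\e^{-\theta/300}\le\log\cC_\e(\e^\kappa)\le C\e^{-\theta}\log^2(1/\e).
\]
The upper bound also holds for $\kappa=1/2$.

\noindent{\rm(iii)} If $\kappa\ge200$, then $\log\cC_\e(\e^\kappa)\asymp\e^{-1}\log(1/\e)$.
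\end{thm}

The numbers $200$ and $300$ are not optimized. All the superpolynomial lower bounds hold with $\sigma$ equal to the identity, $F=0$, and $b$ disclosed to the algorithm.

\begin{rem}\label{needle}
Without concavity the problem is exponentially hard even when there is no chain. Take $b=\sigma=F=0$, and let $m^0$ be uniform on $n$ points of a unit segment, spaced by $1/n$, in mode $0$. Switching a subset $A$ of the points to mode $1$ gives a measure $m^A$. These $2^n$ measures are at mutual distance at least $n^{-2}$. The reward $H(m)=\int g_{0i}\,m(dx,di)$ has value $0$, and adding $(\frac13n^{-2}-\cW_1(m,m^A))^+$ raises the value to $\frac13n^{-2}$. A query detects at most one of these bumps, so $2^n/3$ queries are needed when $\delta<\frac16n^{-2}$. This is why we measure the cost of the chain within the concave class.
\end{rem}

\section{Finite dimensional approximation}\label{s3}

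In this section $\alpha$ is any c\`adl\`ag Markov process on a finite set $\cM$. It may be inhomogeneous in time and have a random initial state. Let $\Lambda\ge1$ satisfy $\E N(\alpha)\le\Lambda$. Constants depend only on $d,\cN,g,L$. We combine two standard devices, occupation measures and a finite tree for the common noise, see for instance \cite{BDT,CDL}.

\subsection{A concave program}

Let $n\ge\Lambda$ be an integer, $h:=1/n$ and $t_j:=jh$. Let $\Pi$ be coordinatewise rounding to the grid $h^2\mathbb Z^d\cap[-n,n]^d$. For a control $I$, set $\hat X_0:=\Pi X_0$ and
\begin{equation}\label{euler}
\hat X_{j+1}:=\Pi\Big(\hat X_j+h\,b(t_j,\alpha_{t_j},\hat X_j,I_{t_j})+\sigma(t_j,\alpha_{t_j},\hat X_j,I_{t_j})(W_{t_{j+1}}-W_{t_j})\Big).
\end{equation}
Write $p_j^{q,i}(x,y)$ for the transition probability of this step in regime $q$ and mode $i$. Put $\hat m_j:=\PP^1\circ(\hat X_j,I_{t_j})^{-1}$. The next lemma is proved in Appendix \ref{appA}.

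\begin{lem}\label{lemeuler}
For every control, $\max_j\E^1|\hat X_j|\le C$. If $\E N(I)\le C_1$, then
\[
\E\Big|\int_0^1F(t,\alpha_t,m_t)dt+H(\alpha_1,m_1)-h\sum_{j<n}F(t_j,\alpha_{t_j},\hat m_j)-H(\alpha_1,\hat m_n)\Big|\le C\sqrt{\Lambda h},
\]
where $C$ also depends on $C_1$.
\end{lem}

For a word $w=(w_0,\dots,w_j)$ with $j\le n$, let $\mathsf p(w):=\PP(\alpha_{t_0}=w_0,\dots,\alpha_{t_j}=w_j)$. Given $k\ge0$, let $\cT$ be the set of words with $\mathsf p(w)>0$ and at most $k$ changes of letter. Then
\begin{equation}\label{size}
|\cT|\le(n+1)\,|\cM|\,(n|\cM|+1)^k.
\end{equation}
The unknown $\pi_w(x,i,i')\ge0$ is the mass at the grid point $x$ that passes from mode $i$ to mode $i'$ after the history $w$. Put $\mu_w(x,i'):=\sum_i\pi_w(x,i,i')$. The constraints are
\begin{equation}\label{flow}
\begin{aligned}
\sum_{i'}\pi_{w_0}(x,i,i')&=\PP(\Pi X_0=x,\ I_{0-}=i),&&w_0\in\cT,\\
\sum_{i'}\pi_{wq}(y,i,i')&=\sum_x\mu_w(x,i)\,p_j^{w_j,i}(x,y),&&wq=(w_0,\dots,w_j,q)\in\cT.
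\end{aligned}
\end{equation}
On this polytope we maximize the concave function
\begin{equation}\label{program}
\hat J(\pi):=\sum_{w=(w_0,\dots,w_j)\in\cT}\mathsf p(w)\Big[\1_{j<n}\,hF(t_j,w_j,\mu_w)+\1_{j=n}H(w_j,\mu_w)-\sum_{x,i,i'}g_{ii'}\pi_w(x,i,i')\Big].
\end{equation}

\subsection{Error and cost}

\begin{prop}\label{upper}
Let $0<\delta<1/2$ and $n=\lceil\Lambda/\delta^2\rceil$, and suppose that $\PP(N(\alpha)>k)\le\delta$. Then $|V-\max\hat J|\le C\delta$. A deterministic algorithm finds $V$ within $C\delta$, together with a $C\delta$-optimal control, from at most $(|\cM|\Lambda/\delta)^{C(k+1)}$ values of the coefficients.
\end{prop}

\begin{proof}
{\it Step 1.} Let $\E N(I)\le C_0$. Define $\pi_w$ as the law of $(\hat X_j,I_{t_{j-1}},I_{t_j})$ given the history $w$, with $I_{t_{-1}}:=I_{0-}$. By the Markov property, the variables $(\hat X_j,I_{t_j})$, $W_{t_{j+1}}-W_{t_j}$ and $\alpha_{t_{j+1}}$ are independent given $w$. Hence \eqref{flow} holds.

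Since $\mu_w=\E[\hat m_j\mid w]$, Jensen's inequality shows that replacing $\hat m_j$ by $\mu_w$ does not decrease the expected rewards. By the triangle inequality for $g$, the sum $\sum_jg_{I_{t_{j-1}}I_{t_j}}$ does not exceed the cost of $I$. The history leaves $\cT$ with probability at most $\delta$, and the rewards are bounded. Lemma \ref{lemeuler} therefore gives $J(I)\le\hat J(\pi)+C\delta$.

{\it Step 2.} Let $\pi$ satisfy \eqref{flow}. An agent computes $\hat X$ along his own path. After a history $w\in\cT$, if $\hat X_j=x$ and his mode is $i$, he uses his private randomization to choose mode $i'$ with probability proportional to $\pi_w(x,i,i')$. He does not switch between grid times, or after the history has left $\cT$. By induction, $\hat m_j=\mu_w$ on every history $w\in\cT$.

In particular, the reward part of $\hat J$ is bounded on the polytope, and the expected cost of this control $I$ is the cost part of $\hat J(\pi)$. If $\hat J(\pi)\ge\max\hat J-\delta$, comparison with never switching gives $\E N(I)\le C$. Lemma \ref{lemeuler} then yields $J(I)\ge\hat J(\pi)-C\delta$.

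{\it Step 3.} The constraints are determined by the values of $b,\sigma$ on the grid, and one value of $\hat J$ costs $|\cT|$ queries. We use the following classical result \cite{NY,Pr}. A continuous concave function with oscillation at most $A$ on a known convex body in $\R^D$ can be maximized within $\delta$, deterministically, from a number of its values that is polynomial in $D$ and $\log(2+A/\delta)$. We apply it in the affine hull of the polytope, with $D\le Cn^{3d}|\cT|$ and $A\le Cn$. The count follows from \eqref{size}.
\end{proof}

\section{Lower bounds}\label{s4}

In this section $\alpha$ is a homogeneous chain. We take $d=1$ and $\sigma=1$. In higher dimensions one takes $\sigma$ equal to the identity and uses the first coordinate only.

\subsection{Random letters from the chain}\label{s41}

Let $n\ge1$ and $\tau:=1/(2n)$. Round $l\in\{1,\dots,n\}$ consists of a \emph{decision window} $[(2l-2)\tau,(2l-1)\tau]$ and an \emph{observation window} $[(2l-1)\tau,2l\tau]$. Let $\phi_l$ and $\psi_l$ be the trapezoidal functions that vanish outside these respective windows and equal $1$ on their middle thirds. They are $6n$-Lipschitz and have integral $1/(3n)$. Let $\cG_l$ be generated by $\alpha$ up to time $(2l-1)\tau$.

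Let $p=P+1$ be a prime. Given $z:\cM\to[-1,1]$, $r\in(0,1]$ and $y_0\in[0,P]$, define
\begin{equation}\label{letters}
Y_l:=\int_0^1\psi_l(t)z(\alpha_t)\,dt,\qquad y_l:=y_0+\frac{Y_l}r,\qquad\xi_l:=\lab(y_l),
\end{equation}
where $\lab(y):=\min\{P,\max\{1,\lceil y\rceil\}\}$. Thus $\xi=(\xi_1,\dots,\xi_n)$ is a random word in the letters $1,\dots,P$. Fix a set $\cB$ of \emph{blank} letters and an integer $k$. A word is \emph{rich} if at least $k$ of its letters are not blank. Blank letters will account for the windows in which the chain does not move. We impose three conditions:
\begin{itemize}
\item[(A1)] $\PP(\xi_l=j\mid\cG_l)\le P^{-1/3}$ for every $l$ and every $j\notin\cB$;
\item[(A2)] $\PP(\xi\text{ is rich})\ge P^{-1/10}$;
\item[(A3)] $\PP\big(|y_l-i|<P^{-3}\text{ for some }l\text{ and some }i\in\{1,\dots,P-1\}\big)\le P^{-3/2}$.
\end{itemize}

\begin{prop}\label{lower}
There is an absolute constant $P_0$ with the following property. Let $P\ge P_0$ and $1\le k\le n\le P^{1/10}$, and assume {\rm(A1)--(A3)}. If $0<\delta\le1/3$ and
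\begin{equation}\label{deltacond}
\delta\log^2(1/\delta)\le rP^{-13},
\end{equation}
then $\cC(Q,\delta)\ge P^{k/10}$. The bound holds on a family of data with the same $b$ and $m^0$, with $|\partial^2_{xx}b|\le1$ and $F=0$, and with $H$ independent of the regime.
\end{prop}

The proof occupies the next two subsections. We first hide one bit among the leaves of a tree, and build a convex loss whose optimal expectation depends on that bit. We then realize this loss by a switching problem.

\subsection{A convex test for a shared secret}

Identify the letters with the nonzero elements of $\Fp$. Put $e(j):=0$ for $j\in\cB$ and $e(j):=j$ otherwise. Let $D:=\lfloor P^{1/10}\rfloor$. A \emph{sharing} assigns an element $s_w\in\Fp$ to each word $w$ of length at most $n$, and a polynomial $T_w$ over $\Fp$ of degree at most $D$ to each word of length less than $n$, so that
\[
T_w(0)=s_w,\qquad T_w(e(j))=s_{wj}\quad(j=1,\dots,P).
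\]
Sharings form a vector space over $\Fp$. We call $s_\emptyset$ the \emph{secret}.

\begin{lem}\label{secret}
Let $S$ be a set of fewer than $(D+1)^k$ rich words of length $n$. There is a sharing with secret $1$ such that $s_v=0$ for all $v\in S$.
\end{lem}

\begin{proof}
We argue by induction on $n\ge0$, for all $k\ge0$ at once. If $k=0$ or $n=0$, then $S$ is empty and the constant sharing $1$ works. Otherwise put $S_j:=\{v:jv\in S\}$. Call $j$ exceptional if $j\notin\cB$ and $|S_j|\ge(D+1)^{k-1}$. There are at most $D$ exceptional letters, so we may take
\[
T_\emptyset(a):=\prod_{j\text{ exceptional}}(1-a/j).
\]
Below an exceptional letter use the zero sharing. For any other letter $j$, the induction hypothesis applies to $S_j$, with $k$ if $j$ is blank and with $k-1$ if it is not. Below $j$ use the resulting sharing multiplied by $T_\emptyset(e(j))$.
\end{proof}

A \emph{message} is an array $u_l\in\R^{\Fp\times\Fp}$. The intended messages are indicator functions of graphs of polynomials. Set
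\[
\Xi(u_l):=\Big(\max_{\deg T\le D}\ \sum_{a\ne0}\big(u_l(a,T(a))-u_l(0,T(0))\big)^+-D\Big)^+.
\]
Given a sharing, a word $v$ of length $n$ and messages $u=(u_1,\dots,u_n)$, define $\Phi_v(u)$ by
\begin{equation}\label{Phi}
\begin{aligned}
3nP\,\Phi_v(u):={}&u_1(0,1)^++\sum_{l=1}^{n-1}\max_{a\in\Fp}\big(u_{l+1}(0,a)-u_l(e(v_l),a)\big)^+\\
&+\1_{\{v\text{ rich}\}}\big(1-u_n(e(v_n),s_v)\big)^++\sum_{l=1}^n\Xi(u_l).
\end{aligned}
\end{equation}
The function $\Phi_v$ is convex and nonnegative. The right side is $(P+2)$-Lipschitz in each coordinate, and is at most $n+1+nP$ on the cube $\cU:=[0,1]^{np^2}$. Hence $\Phi_v$ is $1$-Lipschitz for $\|\cdot\|_1$, and $\Phi_v\le1$ on $\cU$. It depends on the sharing only through $s_v$, and only when $v$ is rich.

\begin{lem}\label{test}
Assume {\rm(A1)}, {\rm(A2)} and $n\le P^{1/10}$, and let $P$ be large.

\noindent{\rm(i)} If the secret is $0$, there are $\{0,1\}$-valued messages $u_l$, depending only on $\xi_1,\dots,\xi_{l-1}$, such that $\Phi_\xi(u)=0$.

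\noindent{\rm(ii)} If the secret is $1$, then $\E\Phi_\xi(u)\ge2P^{-3/2}$ whenever $u$ takes values in $\cU$ and each $u_l$ is $\cG_l$-measurable.
\end{lem}

\begin{proof}
Write $T_l:=T_{\xi_1\dots\xi_{l-1}}$. This polynomial is $\cG_l$-measurable.

(i) Let $u_l$ be the indicator function of the graph of $T_l$. The first three terms of \eqref{Phi} vanish by the definition of a sharing. If $T(0)=T_l(0)$, the sum in the definition of $\Xi(u_l)$ is zero. Otherwise $T\ne T_l$, the two polynomials agree in at most $D$ points, and the sum is at most $D$. Thus $\Xi(u_l)=0$.

(ii) Put $x_l:=u_l(0,T_l(0))$ and $x_l':=u_l(e(\xi_l),T_l(e(\xi_l)))$. We have
\[
1=x_1+\sum_{l<n}(x_{l+1}-x_l')+(1-x_n')+\sum_{l\le n}(x_l'-x_l).
\]
Moreover $T_1(0)=1$, $T_{l+1}(0)=T_l(e(\xi_l))$ and $T_n(e(\xi_n))=s_\xi$. When $\xi$ is rich, the first three terms above are therefore bounded by the first three terms of \eqref{Phi}. In all cases,
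\[
\1_{\{\xi\text{ rich}\}}\le3nP\,\Phi_\xi(u)-\sum_l\Xi(u_l)+\sum_l(x_l'-x_l)^+.
\]
If $\xi_l$ is blank, then $x_l'=x_l$. So (A1) gives
\[
\E\big[(x_l'-x_l)^+\mid\cG_l\big]\le P^{-1/3}\sum_{a\ne0}\big(u_l(a,T_l(a))-u_l(0,T_l(0))\big)^+\le P^{-1/3}\big(D+\Xi(u_l)\big).
\]
Taking expectations and using (A2), we get $3nP\,\E\Phi_\xi(u)\ge P^{-1/10}-nDP^{-1/3}\ge P^{-1/10}-P^{-2/15}$. For large $P$ this implies $\E\Phi_\xi(u)\ge\frac16P^{-6/5}\ge2P^{-3/2}$.
\end{proof}

\subsection{Realization by a switching population}

The reward must be concave in the whole distribution, including the part that records the chain. We therefore need a function that is jointly convex in the messages and in the numbers $y_l$, and that locally involves only one word. For $y\in\R$ and $1\le j\le P$, put
\[
\varphi_j(y):=\sum_{i=1}^{j-1}(y-i),\qquad\varphi(y):=\sum_{i=1}^{P-1}\max\Big\{0,\ y-i,\ \frac{y-i+P^{-3}}2\Big\}.
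\]
For $u\in\R^{np^2}$ and $y\in\R^n$, let $\Gamma(y):=4P^3\sum_l\varphi(y_l)$ and
\begin{equation}\label{G}
G(u,y):=\max\Big\{\Gamma(y)+\min_{u'\in\cU}\|u-u'\|_1,\ \ \max_v\Big[\Phi_v(u)+4P^3\sum_l\varphi_{v_l}(y_l)\Big]\Big\}.
\end{equation}
We apply $\lab$ to vectors coordinatewise.

\begin{lem}\label{lemG}
{\rm(i)} $G$ is convex and $4P^4$-Lipschitz for $\|\cdot\|_1$.

\noindent{\rm(ii)} In a neighborhood of $(u,y)$, all words other than $\lab(y)$ can be omitted from \eqref{G}.

\noindent{\rm(iii)} For $u\in\cU$ we have $0\le G(u,y)-\Gamma(y)\le\Phi_{\lab(y)}(u)$. The second inequality is an equality if $|y_l-i|\ge P^{-3}$ for all $l$ and all $i\in\{1,\dots,P-1\}$.
\end{lem}

\begin{proof}
Part (i) holds because $\varphi$ and $\varphi_j$ are convex and $P$-Lipschitz.

For each $i\le P-1$, the function $\varphi_j$ selects one of the two numbers $0$ and $y-i$. Hence $\varphi_j\le\varphi$. If $j=\lab(y)$, it always selects the larger one, so $\varphi_j(y)=\varphi(y)$ when all $|y-i|\ge P^{-3}$. If $j\ne\lab(y)$, then for some $i$ it selects the smaller one, which is at most $(y-i)/2$. In this case $\varphi_j(y)\le\varphi(y)-P^{-3}/2$.

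We also have $\Phi_v(u)\le1+\min_{u'\in\cU}\|u-u'\|_1$. Thus the term of any word $v\ne\lab(y)$ is smaller than the first entry of \eqref{G} by at least $1$. Parts (ii) and (iii) follow, using continuity for (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Note that $\delta\le P_0^{-13}$, so $\delta$ is as small as we need.

{\it Step 1: the population.} Put
\[
R:=\log(1/\delta),\qquad K:=n(p^2+1),\qquad\mu:=\frac1{64K^3R^2},\qquad x_c:=8Rc\quad(c=1,\dots,K).
\]
Let $m^0$ give mass $\mu$ to each point $(x_c,0)$ and the remaining mass to $(0,0)$. Its second moment is at most $1$. We call the agents starting at $x_c$ group $c$. To each round $l$ we assign $p^2$ \emph{decision groups}, one for each coordinate of $u_l$, and one \emph{recording group}. Set
\[
b_c(t,q,i):=\frac1{6n}\times\begin{cases}\phi_l(t)\1_{i=1}&\text{for a decision group of round }l,\\ \psi_l(t)z(q)&\text{for the recording group of round }l.\end{cases}
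\]
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Define
\[
b(t,q,x,i):=\sum_c\chi\Big(\frac{x-x_c}R\Big)b_c(t,q,i).
\]
This drift is $1$-Lipschitz in $t$. Since $R$ is large, $|b|$, $|\partial_xb|$ and $|\partial^2_{xx}b|$ are at most $1$.

{\it Step 2: the reward.} Let $f$ be the $1$-Lipschitz function with $f(x)=x$ for $|x|\le2R$ and $f(x)=0$ for $|x|\ge4R$. Put $M_c(m):=\int f(x-x_c)\,m(dx,di)$. The functions $f(\cdot-x_c)$ have nonoverlapping supports, so every sum $\sum_c\pm f(\cdot-x_c)$ is $1$-Lipschitz. Hence
\begin{equation}\label{moments}
\sum_c|M_c(m)-M_c(m')|\le\cW_1(m,m').
\end{equation}
For a decision group $c$, let the corresponding coordinate of $u(m)$ be $18n^2M_c(m)/\mu$. For the recording group $c$ of round $l$, let $y_l(m):=y_0+6nM_c(m)/(\mu r)$. Take $F:=0$ and
\begin{equation}\label{H}
H(m):=\int g_{0i}\,m(dx,di)-\lambda\,G\big(u(m),y(m)\big),\qquad\lambda:=\frac{\mu r}{72n^2P^4}.
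\end{equation}
By Lemma \ref{lemG}(i), $\lambda G$ is a convex function of the vector $(M_c)_c$, and is $1$-Lipschitz in this vector for $\|\cdot\|_1$. So $H$ is concave, and it is $L$-Lipschitz by \eqref{moments}. Also $|H(m^0)|\le9\lambda nP^5\le1$. Thus Assumption \ref{as1} holds. Since $K\le2nP^2$ and $n\le P^{1/10}$, we obtain from \eqref{deltacond}, for $P_0$ large,
\begin{equation}\label{gap}
\lambda P^{-3/2}\ge\frac{r}{CR^2P^{12}}\ge\frac{P\delta}C>4\delta.
\end{equation}

{\it Step 3: the value.} Let $I$ be any control. For a decision group $c$ of round $l$, define the corresponding coordinate of $u_l$ as
\[
3n\int_0^1\phi_l(t)\,\PP^1(I_t=1\mid X_0=x_c)\,dt.
\]
Then $u\in\cU$ and $u_l$ is $\cG_l$-measurable. Let $y$ be given by \eqref{letters}. The affine formulas of Step 2 produce exactly this pair $(u,y)$ when $M_c$ is replaced by
\[
M_c^*:=\E^1\Big[\1_{X_0=x_c}\Big(\int_0^1b_c(t,\alpha_t,I_t)\,dt+W_1\Big)\Big].
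\]
On the event $A:=\{\sup_{t\le1}|W_t|\le R\}$, every agent stays within $2R$ of his starting point. There $f(X_1-x_c)$ equals the random variable in the last expectation, for every $c$. Consequently
\[
\sum_c|M_c(m_1)-M_c^*|\le\E^1\big[\1_{A^c}(2R+1+|W_1|)\big]\le CRe^{-R^2/4}\le\delta.
\]
Every agent pays at least $g_{0I_1}$, with equality if he switches at most once. Therefore
\[
J(I)\le-\lambda\,\E G(u,y)+\delta,
\]
and $J(I)\ge-\lambda\,\E G(u,y)-\delta$ if no agent switches twice.

Put $V_*:=-\lambda\,\E\Gamma(y)$. This number depends neither on the control nor on the sharing. Suppose that the secret is $0$. At the start of round $l$, switch to mode $1$ those decision groups of that round whose coordinate in the message of Lemma \ref{test}(i) is $1$. This is a control, because $\xi_1,\dots,\xi_{l-1}$ are known at that time. Lemma \ref{lemG}(iii) gives
\begin{equation}\label{yes}
V\ge V_*-\delta.
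\end{equation}
Suppose that the secret is $1$. By Lemma \ref{lemG}(iii), (A3) and Lemma \ref{test}(ii), every control satisfies
\[
\E[G(u,y)-\Gamma(y)]\ge\E\Phi_\xi(u)-P^{-3/2}\ge P^{-3/2}.
\]
With \eqref{gap}, this yields
\begin{equation}\label{no}
V<V_*-3\delta.
\end{equation}
Thus an approximation of $V$ within $\delta$ determines whether the secret is $0$ or $1$.

{\it Step 4: the queries.} Only $H$ depends on the sharing. By Lemma \ref{lemG}(ii), its germ at any $m\in\cP_1(\bS)$ depends on the sharing only through $s_v$, where $v=\lab(y(m))$, and only if $v$ is rich. We may therefore replace each query by a request for one number $s_v$ with $v$ rich.

Consider an algorithm that makes fewer than $(D+1)^k$ requests, and fix its random seed. Each possible run involves a set $S$ of fewer than $(D+1)^k$ rich words, and occurs exactly when $(s_v)_{v\in S}$ takes prescribed values. Adding the sharing of Lemma \ref{secret} is a bijection from the sharings with secret $0$ that produce this run onto those with secret $1$ that produce it. Hence the output has the same law for a uniformly chosen sharing with secret $0$ as for one with secret $1$. By \eqref{yes} and \eqref{no}, the algorithm cannot succeed with probability $2/3$ in both cases. So $\cC(Q,\delta)\ge(D+1)^k\ge P^{k/10}$.
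\end{proof}

\subsection{Proof of Theorem \ref{main1}}

Call round $l$ \emph{clean} if the chain jumps exactly once in its observation window, and does so in the middle third. The time of that jump supplies a letter.

\begin{lem}\label{short}
Fix an injective $z$, and let $P$ be large, depending only on $z$. Let $r=2/P$ and $n\le P^{1/10}$. Suppose that the exit rates of $\alpha$ are at most $P^{1/5}$, and that at least $k$ rounds are clean with probability at least $2P^{-1/10}$. Then {\rm(A1)--(A3)} hold for some $y_0$ and $\cB$.
\end{lem}

\begin{proof}
The average over $y_0\in[P/2,P/2+1]$ of the probability in (A3) is at most $2nP^{-3}$. Choose $y_0$ in this interval so that (A3) holds. Since $|Y_l|\le1/2$, we have $1<y_l\le P-1$. Each letter therefore confines $y_l$ to an interval of length at most $1$.

The law of $\xi_l$ given $\cG_l$ is one of $|\cM|$ laws, indexed by the state at the start of the observation window. These laws do not depend on $l$. Let $\cB$ consist of the letters that have mass greater than $P^{-1/3}$ under at least one of them. Then (A1) holds and $|\cB|\le|\cM|P^{1/3}$.

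In a clean round with a jump from $q$ to $q'$, the number $y_l$ is an affine function of the jump time, with slope $P(z(q)-z(q'))/2$. On this event the jump time has a subprobability density bounded by $P^{1/5}$. Hence $\PP(\text{round }l\text{ is clean},\ \xi_l=j)\le CP^{-4/5}$. The probability that some clean round has a blank letter is thus at most $CnP^{1/3-4/5}\le P^{-1/10}$. This proves (A2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Let $\Lambda\ge1$ bound the exit rates, and put $R=\log(1/\delta)$.

{\it Upper bounds.} If no cycle is reachable, then $N(\alpha)<|\cM|$. In general $N(\alpha)$ is dominated by a Poisson variable with mean $\Lambda$, so
\begin{equation}\label{poisson}
\PP(N(\alpha)\ge k)\le(e\Lambda/k)^k.
\end{equation}
This is at most $\delta^2$ for $k=\lceil4R/\log R\rceil$ and small $\delta$. Proposition \ref{upper}, used with a small multiple of $\delta$, gives both upper bounds.

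{\it The polynomial lower bound.} Take $b=H=0$, and divide $[0,1]$ into $K=\lfloor(12\delta)^{-1/2}\rfloor$ equal intervals. Let $F=F(t)$ be either zero or a tent with slopes $\pm1$ over one of these intervals. The value is $0$ in the first case and $1/(4K^2)\ge3\delta$ in the second. When $F=0$, a successful algorithm must query each closed interval with probability at least $1/3$. A query meets at most two intervals, so $\cC(Q,\delta)\ge K/6$.

{\it The case of a reachable cycle.} There is an infinite path in the transition graph starting at $\alpha_0$. By Bertrand's postulate, choose a prime $P+1$ with
\begin{equation}\label{Pslow}
\delta^{-1/15}\le P\le3\delta^{-1/15}.
\end{equation}
With $r=2/P$, condition \eqref{deltacond} holds for small $\delta$. Take $n=k=\lfloor R/(400\log R)\rfloor$. Consider the event that $\alpha$ makes exactly the first $n$ steps of the path during $[0,1]$, the $l$-th one in the middle third of the $l$-th observation window. For small $\delta$, its probability is at least
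\[
e^{-\Lambda}(c/n)^n\ge\delta^{1/200}\ge2P^{-1/10}.
\]
On this event all rounds are clean. Lemma \ref{short} and Proposition \ref{lower} give $\log\cC(Q,\delta)\ge\frac k{10}\log P\ge cR^2/\log R$.
\end{proof}

\section{Two-time-scale approach}\label{s5}

Assumption \ref{as2} is now in force, and $V^\e$ denotes the value. We let the chains run on $[0,\infty)$.

\subsection{Limit system and its corrections}

For a probability vector $\rho$ on $\cM_2$, put
\[
b(t,(q,\rho),x,i):=\sum_{w\in\cM_2}\rho(w)\,b(t,(q,w),x,i),
\]
and define $F(t,(q,\rho),m)$ in the same way. These coefficients satisfy Assumption \ref{as1} with the same $L$. For a measurable process $(\rho_t)$ on $\Omega^0$, let $J^\rho(I)$ be the gain \eqref{gain} with $(\beta,\rho)$ in place of $\alpha$. The original problem corresponds to $\rho_t=\mathbf e_{\gamma_t}$, where $\mathbf e_w$ is the unit vector at $w$. The \emph{averaged problem} has $\rho_t\equiv\nu$ and regime process $\beta$. We denote its value by $\bar V$.

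The gain is stable under uniformly small changes of the primitive of $\rho$. We prove this in Appendix \ref{appB}.

\begin{lem}\label{stab}
Let $\rho,\rho'$ be two such processes, and suppose that
\[
\PP\Big(\sup_{t\le1}\Big|\int_0^t(\rho_s-\rho'_s)\,ds\Big|>\eta\Big)\le\eta.
\]
Then $|J^\rho(I)-J^{\rho'}(I)|\le C\eta$ for every control with $\E N(I)\le C_0$. The control may depend on the whole of $\omega^0$.
\end{lem}

To go beyond the averaged problem, let $\tau=1/n$, and fix an $\e$-net of the simplex with at most $\e^{-C}$ points. For $0\le j<n$, let $\rho^j$ be a point of the net nearest to $\tau^{-1}\int_{j\tau}^{(j+1)\tau}\mathbf e_{\gamma_s}ds$, with a fixed rule for ties. Define
\[
\Theta_t:=(\gamma_{(j+1)\tau},\rho^j)\quad\text{for }j\tau\le t<(j+1)\tau,\qquad\Theta_1:=\Theta_{1-}.
\]
This is an inhomogeneous finite state Markov process with fewer than $n$ jumps. The \emph{corrected problem} has regime process $(\beta,\Theta)$, and uses the second component of $\Theta_t$ as $\rho_t$. Let $V^{\e,n}$ be its value.

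The process $\Theta$ looks one window ahead, but it forgets the order of events within a window. The next result shows that neither change of information matters much.

\begin{prop}\label{correct}
For small $\e$, and for $1/n\ge\e\log(1/\e)$,
\[
|V^\e-\bar V|\le C\sqrt{\e\log(1/\e)},\qquad|V^\e-V^{\e,n}|\le C\sqrt{\frac{\e\log(1/\e)}n}.
\]
\end{prop}

\begin{proof}
Put $\eta:=\sqrt{\e\tau\log(1/\e)}\ge\e\log(1/\e)$ and $S_t:=\int_0^t(\mathbf e_{\gamma_s}-\nu)ds$.

{\it Step 1.} By irreducibility, the Poisson equation $(\tilde Q\zeta)(w)=\mathbf e_w-\nu$ has a vector valued solution $\zeta$. Then $S_t-\e\zeta(\gamma_t)$ is a martingale whose increments over intervals of length $\e$ are bounded by $C\e$. Apply Azuma's inequality to the $O(\e^{-2})$ pairs of points of $\e\mathbb Z\cap[0,2]$ at distance at most $2\tau$. With probability at least $1-\e$, we obtain
\begin{equation}\label{modulus}
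|S_t-S_s|\le C\eta\quad\text{whenever }0\le s\le t\le2\text{ and }t-s\le\tau.
\end{equation}
For $\tau=1$, Lemma \ref{stab} then applies to $\mathbf e_\gamma$ and $\nu$. In the averaged problem $\gamma$ is an independent randomization, so the first estimate follows from Remark \ref{facts}.

For general $\tau$, let $\rho$ be the second component of $\Theta$. The complete windows contribute at most $\e$ to $\int_0^t(\mathbf e_{\gamma_s}-\rho_s)ds$, and the last, incomplete window is controlled by \eqref{modulus}. So on the same event
\begin{equation}\label{primitive}
\sup_{t\le1}\Big|\int_0^t(\mathbf e_{\gamma_s}-\rho_s)\,ds\Big|\le C\eta.
\end{equation}

{\it Step 2.} Given $\Theta$, the pieces of $\gamma$ on the windows are independent. The law of the $j$-th piece depends only on $\gamma_{j\tau}$ and $\Theta_{j\tau}$, and both are determined by $\Theta$ up to time $j\tau$. We can therefore realize $(\Theta,\gamma)$ so that $\gamma|_{[0,t]}$ is a function of $\Theta|_{[0,t]}$ and of a random element independent of $(\beta,\Theta)$. Every control of the original problem is then a randomized control of the corrected problem. Remark \ref{facts}, \eqref{primitive} and Lemma \ref{stab} give $V^\e\le V^{\e,n}+C\eta$.

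{\it Step 3.} For the converse we use a delayed copy of the chain. Let $\gamma''$ be an independent copy of $\gamma$, and let $\varsigma:=\inf\{t\ge0:\gamma''_{t+\tau}=\gamma_t\}$. Define
\[
\gamma'_s:=\gamma''_s\ \text{ for }s\le\varsigma+\tau,\qquad\gamma'_s:=\gamma_{s-\tau}\ \text{ for }s>\varsigma+\tau.
\]
By the strong Markov property, $\gamma'$ has the law of $\gamma$. It is independent of $\beta$. Build $S',\Theta',\rho'$ from $\gamma'$. The path $\Theta'|_{[0,t]}$ depends only on $\gamma'|_{[0,t+\tau]}$, hence only on $\gamma''$ and $\gamma|_{[0,t]}$. So every control for $(\beta,\Theta')$ is a randomized control of the original problem.

Two independent copies of the fast chain meet in each interval of length $\e$ with probability bounded below. Thus $\varsigma\le C\e\log(1/\e)\le C\eta$ with probability at least $1-\e$. Moreover $|S'_{t+\tau}-S'_\tau-S_t|\le2\varsigma$, so that
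\[
|S'_t-S_t|\le2\varsigma+|S'_\tau|+|S'_{t+\tau}-S'_t|.
\]
Combine this with \eqref{modulus} and \eqref{primitive} for $\gamma'$. We get $\sup_{t\le1}|\int_0^t(\mathbf e_{\gamma_s}-\rho'_s)ds|\le C\eta$ with probability at least $1-2\e$. Lemma \ref{stab} and Remark \ref{facts} yield $V^{\e,n}\le V^\e+C\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{main2}}

To reach the threshold $\kappa=1/2$, we draw the letters from fluctuations of occupation times over long windows. We return to the notation of Section \ref{s41}, with $\gamma$ in place of $\alpha$ and $\tau=1/(2n)$.

\begin{lem}\label{long}
Fix a nonconstant $z:\cM_2\to[-1,1]$ with $\sum_w\nu(w)z(w)=0$, and let $P$ be large, depending only on $z$ and $\tilde Q$. Suppose that $n\le P^{1/10}$ and $\e/\tau\le P^{-6}$. Then {\rm(A1)--(A3)} hold with $k=n$, $\cB=\emptyset$, $y_0=P/2$ and $r=\sqrt{\e\tau/P}$.
\end{lem}

\begin{proof}
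From any initial state, $|\E[z(\gamma_s)z(\gamma_t)]|\le Ce^{-c|t-s|/\e}$. Hence
\begin{equation}\label{var}
\E[Y_l^2\mid\cG_l]\le C\e\tau.
\end{equation}
Next, take $\lfloor\tau/(3\e)\rfloor$ consecutive intervals of length $\e$ in the middle third of the observation window, and condition on $\gamma$ outside their interiors. The integrals of $z(\gamma)/\e$ over these intervals are then independent and bounded by $1$. Each is the integral of $z$ along a bridge of $\tilde Q$ of duration $1$. There are finitely many such laws. None is degenerate, because an irreducible bridge can spend almost all its time in any given state. Their variances are therefore bounded below, and the Berry--Esseen theorem gives
\begin{equation}\label{anti}
\PP(Y_l\in A\mid\cG_l)\le C\,\frac{|A|+\e}{\sqrt{\e\tau}}\quad\text{for every interval }A.
\end{equation}
Recall that $\e/\sqrt{\e\tau}\le P^{-3}$. By \eqref{anti}, each letter $2,\dots,P-1$ has conditional probability at most $CP^{-1/2}$. The letters $1$ and $P$ require $|Y_l|\ge(P/2-1)r$, which has conditional probability at most $C/P$ by \eqref{var}. This proves (A1). Condition (A2) holds because every word is rich. By \eqref{anti} again, the probability in (A3) is at most $CnP\cdot P^{-3}\le P^{-3/2}$.
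\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Put $\delta=\e^\kappa$. By Remark \ref{facts}(ii), data involving only one component of the chain have the same value as for that component alone. All the data used for the lower bounds in Section \ref{s4} satisfy Assumption \ref{as2}(ii). Also, one value of an averaged or corrected coefficient costs at most $|\cM_2|$ queries.

(i) By Proposition \ref{correct}, $|V^\e-\bar V|\le\delta/2$ for small $\e$. The upper bound follows by applying Theorem \ref{main1} to the averaged problem. For the lower bound, use the data in the proof of that theorem with the chain $\beta$.

(ii) Let $1/2\le\kappa<1$ and $n=\lceil C_1\e^{1-2\kappa}\log(1/\e)\rceil$, with $C_1$ large. For small $\e$, Proposition \ref{correct} applies and gives $|V^\e-V^{\e,n}|\le\delta/2$. The process $(\beta,\Theta)$ has at most $\e^{-C}$ states and at most $n+N(\beta)$ jumps. By \eqref{poisson}, $\PP(N(\beta)>n)\le\delta^2$. Proposition \ref{upper}, with $k=2n$ and $\Lambda=Cn$, gives
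\[
\log\cC_\e(\delta)\le Cn\log(1/\e)\le C\e^{-\theta}\log^2(1/\e).
\]
For $\kappa\ge1$, apply Proposition \ref{upper} directly to $\alpha$, with $\Lambda=C/\e$ and $k=\lceil e^2\Lambda\rceil$. By \eqref{poisson} this choice is allowed, and
\begin{equation}\label{direct}
\log\cC_\e(\delta)\le C\e^{-1}\log(1/\e).
\end{equation}

For the lower bound, let $\kappa>1/2$. Choose a prime $P+1$ with $\e^{-\theta/30}\le P\le3\e^{-\theta/30}$, and set $n=k=\lfloor P^{1/10}\rfloor$. Lemma \ref{long} applies for small $\e$, and $r\ge\sqrt\e/P$. Thus
\[
rP^{-13}\ge c\,\e^{1/2+14\theta/30},\qquad\text{while}\qquad\delta\le\e^{1/2+\theta/2}.
\]
So \eqref{deltacond} holds for small $\e$. Proposition \ref{lower} gives $\log\cC_\e(\delta)\ge\frac n{10}\log P\ge\e^{-\theta/300}$.

(iii) The upper bound is \eqref{direct}. For the lower bound, use the chain $\gamma$, take $n=\lceil1/\e\rceil$, and choose $P$ as in \eqref{Pslow}, with $r=2/P$. Since $P^{1/10}\ge\e^{-4/3}$, the restrictions on $n$ and on the rates in Lemma \ref{short} are met. The windows have length comparable to $\e$, and every exit rate is comparable to $1/\e$. Hence each round is clean with probability at least some $c_1>0$. The number of clean rounds is at most $n$ and has mean at least $c_1n$. It is therefore at least $k:=\lceil c_1n/2\rceil$ with probability at least $c_1/2\ge2P^{-1/10}$. Lemma \ref{short} and Proposition \ref{lower} give $\log\cC_\e(\delta)\ge\frac k{10}\log P\ge c\,\e^{-1}\log(1/\e)$.
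\end{proof}

\subsection{Example}

Consider the four-state market of \cite[Section 4.2]{CLW}. The primary trend $\beta$ and the secondary movement $\gamma$ are independent two-state chains with positive rates, and the second runs at speed $1/\e$. Let $X$ be the wealth of a trader, who is long in mode $1$ and short in mode $0$. For a constant $\sigma$, returns $\mathsf r(q)$ and position limits $a^i(q)$, take
\[
b(q,i)=(2i-1)\,\mathsf r(q),\qquad F(q,m)=-\sum_{i=0,1}\big(m(\R\times\{i\})-a^i(q)\big)^+,
\]
and let $H$ be a concave Lipschitz function of the distribution of wealth. Both assumptions hold for a suitable $L$, provided $m^0$ has a finite second moment. Our algorithms therefore apply.

Table \ref{tab} gives the worst case cost for this market. Its upper bounds apply to the data just described. Its lower bounds concern the whole class of data.

\begin{table}[ht]
\centering
\caption{Cost of computing the value in the four-state market}\label{tab}
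\begin{tabular}{lll}
\toprule
accuracy $\e^\kappa$&problem to be discretized&$\log\cC_\e(\e^\kappa)$\\
\midrule
$\kappa<1/2$&averaged&$\asymp\log^2(1/\e)/\log\log(1/\e)$\\
$1/2<\kappa<1$&corrected&between $\e^{-(2\kappa-1)/300}$ and $C\e^{-(2\kappa-1)}\log^2(1/\e)$\\
$1\le\kappa<200$&original&between $\e^{-1/300}$ and $C\e^{-1}\log(1/\e)$\\
$\kappa\ge200$&original&$\asymp\e^{-1}\log(1/\e)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}\label{s6}

For the concave switching problems considered here, a common Markov chain is expensive because the population can remember its path. When the chain is fixed, one concave program over the histories with few jumps is optimal, up to a constant factor in the logarithm of the number of queries. When the chain has an independent fast component as in Assumption \ref{as2}, averaging removes the cost of that component for every accuracy exponent below $1/2$. No method reaches a larger exponent with polynomially or quasi-polynomially many queries.

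These are worst case statements for algorithms with local access to the coefficients. They do not exclude faster methods for particular models, and the threshold may be different for smoother terminal rewards. We have not determined the exact power of $1/\e$ in Theorem \ref{main2}(ii). We have also not treated general block generators $\e^{-1}\tilde Q+\hat Q$, or dynamics and generators that depend on the law.

\appendix

\section{Proof of Lemma \ref{lemeuler}}\label{appA}

Define $\check X$ by \eqref{euler}, but with rounding to the whole lattice $h^2\mathbb Z^d$. The rounding errors add up to at most $Ch$. Since $b,\sigma$ are bounded, Doob's inequality gives $\E^1\max_j|\check X_j|^2\le C$. The two schemes coincide unless $\check X$ leaves $[-n,n]^d$, which has $\PP^1$-probability at most $Ch^2$. As $|\hat X_j|\le\sqrt d\,n$, the Cauchy--Schwarz inequality yields $\E^1|\hat X_j-\check X_j|\le Ch$. This proves the first assertion.

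Let $A$ be the set of times $t$ at which $(\alpha_t,I_t)$ differs from its value at the last grid time. Its Lebesgue measure satisfies
\[
\E|A|\le h\,\E[N(\alpha)+N(I)]\le C\Lambda h.
\]
For $\varphi\in\{b,\sigma\}$ and $t_j\le t<t_{j+1}$,
\[
|\varphi(t,\alpha_t,X_t,I_t)-\varphi(t_j,\alpha_{t_j},\check X_j,I_{t_j})|\le C\big(\1_A(t)+h+|X_t-X_{t_j}|+|X_{t_j}-\check X_j|\big).
\]
Also $\E|X_t-X_{t_j}|^2\le Ch$. By It\^o's isometry, the numbers $\Delta_j:=\E|X_{t_j}-\check X_j|^2$ satisfy $\Delta_j\le C\Lambda h+Ch\sum_{i<j}\Delta_i$. Gronwall's inequality gives $\Delta_j\le C\Lambda h$. Hence
\[
\E\cW_1(m_1,\hat m_n)+\sum_{j<n}\int_{t_j}^{t_{j+1}}\E\cW_1(m_t,\hat m_j)\,dt\le C\sqrt{\Lambda h}+\E|A|\le C\sqrt{\Lambda h},
\]
where we used $\Lambda h\le1$. The rewards are Lipschitz, and they are bounded along both flows. Replacing $\alpha_t$ by $\alpha_{t_j}$ in $F$ thus costs at most $C\,\E|A|$, and the second assertion follows.\qed

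\section{Proof of Lemma \ref{stab}}\label{appB}

Fix $\omega^0$. Then $\beta,\rho,\rho'$ are deterministic and $W$ is still a Brownian motion. Let $X,m$ and $X',m'$ be the states and laws associated with $\rho$ and $\rho'$, under the same process $I$. Put
\[
B_t:=\int_0^t(\rho_s-\rho'_s)\,ds,\qquad\|B\|:=\sup_{t\le1}|B_t|,\qquad\mathsf N:=1+N(\beta)+\E^1N(I).
\]

{\it Step 1.} Fix $w\in\cM_2$ and let $Z_t:=b(t,(\beta_t,w),X_t,I_t)$. Suppose first that $b$ is smooth in $(t,x)$. By It\^o's formula, the bounded process $Z$ is the sum of a process with expected total variation at most $C\mathsf N$ and a martingale with bounded quadratic variation. Integration by parts and Doob's inequality give
\begin{equation}\label{ibp}
\E^1\sup_{t\le1}\Big|\int_0^tZ_s\,dB_s(w)\Big|\le C\,\mathsf N\,\|B\|.
\end{equation}
The constant involves only the bounds in Assumptions \ref{as1} and \ref{as2}. So \eqref{ibp} holds in general, by mollifying $b$ in the definition of $Z$ while keeping $X$ fixed.

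The difference $X-X'$ is the sum over $w$ of the integrals in \eqref{ibp}, plus a Lebesgue integral and an It\^o integral whose integrands are bounded by $C|X-X'|$. Apply the Burkholder--Davis--Gundy inequality on successive intervals of a small fixed length. This gives
\begin{equation}\label{XX}
\sup_{t\le1}\cW_1(m_t,m'_t)\le\E^1\sup_{t\le1}|X_t-X'_t|\le C\,\mathsf N\,\|B\|.
\end{equation}

{\it Step 2.} Let $s<t$, and let $f$ be a test function in the definition of $\mathsf d$. It\^o's formula for $f(X_\cdot,I_s)$ on $[s,t]$ shows that
\[
\mathsf d(m_s,m_t)\le C(t-s)+\PP^1(I_t\ne I_s).
\]
Hence the bounded function $t\mapsto F(t,(\beta_t,w),m_t)$ has total variation at most $C\mathsf N$. By integration by parts, its integral against $dB_t(w)$ is at most $C\mathsf N\|B\|$ in absolute value.

Together with \eqref{XX}, this shows that the two total rewards differ by at most $C\mathsf N\|B\|$. They are also bounded by $C$, and the switching costs are identical. Integrating over $\omega^0$, we conclude that
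\[
|J^\rho(I)-J^{\rho'}(I)|\le C\eta\,\E\mathsf N+C\,\PP(\|B\|>\eta)\le C\eta.
\]
This completes the proof.\qed

\end{document}
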